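\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\y{{\mathbf y}}
\def\z{{\mathbf z}}
\def\f{{\mathbf f}}
\def\g{{\mathbf g}}
\def\m{{\mathbf m}}
\def\kv{{\mathbf k}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\Hk{{\mathcal H}}
\def\T{{\mathcal T}}
\def\MS{{\Pi^{\mathrm{MS}}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\PIF}{PIF}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Var}{Var}

\title{Conjugate Gaussian Process Regression\\ with Near-Optimal Robustness to Many Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust and conjugate Gaussian processes (RCGPs) have Gaussian posteriors on which a single outlier has bounded influence in Kullback--Leibler divergence. This guarantee leaves open how small the influence can be, and how it must grow with the number of outliers. We construct a multiscale RCGP that equals the standard posterior with high probability on clean data, and bound the influence of any number $q$ of outliers on it. The bound holds for every kernel, design and dataset, and is explicit in terms of ridge leverage scores. For Mat\'ern kernels on quasi-uniform designs, we prove a lower bound for all methods and match it up to one logarithmic factor, for all $q$ at once. With $n$ observations, unit noise, smoothness $\nu$ and dimension $d$, the optimal influence is $\min\{q^2n^{-2\nu/(2\nu+d)},\,q(q/n)^{\nu/(\nu+d)}\}$ up to that factor. Over a polynomial range of $q$, RCGPs miss this rate by a power of $n$, whichever bounded weighting function they use.
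\end{abstract}

\section{Introduction}

Gaussian process (GP) regression owes much of its popularity to conjugacy: under Gaussian noise, the posterior is again a GP and is found by linear algebra \citep{rasmussen}. Its mean is linear in the responses, so one faulty measurement can move it arbitrarily far. Faults also tend to come in groups, as when a sensor fails for an hour. Such a group can do great damage even if each of its values looks plausible in isolation.

\paragraph{Existing Work}
\citet{altamirano} introduced RCGPs, which retain a Gaussian posterior and down-weight responses far from the prior mean. Their main robustness result (Proposition 3.2 there) bounds the posterior influence function (PIF), the Kullback--Leibler (KL) divergence caused by replacing one response. The constant in their proof depends on the clean responses and on the inverse kernel matrix. Single-outlier bounds have since been obtained for spatio-temporal and multi-output models \citep{laplante,rooijakkers}.

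The closest result for many outliers is due to \citet{ezzerg}. They give the weighting function a plateau, so that the RCGP equals the standard GP on clean data with high probability. They also show that with $q$ outliers, the RCGP mean is within $C_w\sqrt q$ posterior standard deviations of the GP fitted to the uncorrupted points, where $C_w$ depends on the weights. On the KL scale, this corresponds to linear growth in $q$.

Outside the GP literature, \citet{zhao} nearly attain the minimax risk for Lipschitz regression with $q$ corrupted responses, by projecting a Huber fit onto the Lipschitz class. Their bounds include the estimation error for clean data, which is absent from the PIF. \citet{chen} study robust recovery of the clean posterior mean in parametric Gaussian models.

\paragraph{Contributions}
We propose the multiscale RCGP (MS-RCGP). It is the conjugate posterior given a vector of corrected responses, and it is exactly the standard posterior on typical clean data [Proposition~\ref{prop:conj}]. Our main result bounds its PIF for every kernel, design, dataset and number of outliers [Theorem~\ref{thm:main}]. On typical data, the dependence of the bound on leverage scores cannot be improved [Proposition~\ref{prop:sharp}]. For Mat\'ern kernels we determine the optimal influence up to one logarithmic factor [Theorem~\ref{thm:matern}]. It has three regimes, and at a fixed noise level it is $o(q)$ whenever $q=o(n)$, apart from that factor. Finally, we show that no bounded weighting function lets the original RCGP attain this rate [Proposition~\ref{prop:rcgp}]. The improvement therefore requires a change of method.

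We borrow the loss of \citet{huber}, the plateau of \citet{ezzerg}, and the observation of \citet{zhao} that enforcing regularity defeats clustered outliers. Our upper bound starts from a stability argument in the style of \citet{bousquet}. Our lower bounds hide a bump function by a coupling, as \citet{zhao} do. The new ingredient is a notion of regularity, available for any kernel, that compares the fit with its own GP smoothings at many noise levels.

Section~\ref{sec:background} fixes the setting, Section~\ref{sec:method} gives the method and its general guarantees, and Section~\ref{sec:matern} treats Mat\'ern kernels. All proofs are in Appendix~\ref{app:proofs}.

\section{Background}\label{sec:background}

\paragraph{Gaussian Processes}
Fix covariates $x_1,\dots,x_n$. The \emph{model} is $y_i=f(x_i)+\varepsilon_i$, with $f\sim\mathcal{GP}(m,k)$ and independent $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Bold letters denote vectors of values at the covariates, and $K_{ij}=k(x_i,x_j)$. The matrix $K$ may be singular. Let $\Hk$ be the reproducing kernel Hilbert space of $k$, and let $V=\operatorname{span}\{k(\cdot,x_i)\}_{i\le n}$. For $u\ge1$, set
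\[
H_u=K(K+u\sigma^2I_n)^{-1}.
\]
The standard posterior over $\f$ is $\Pi_\y=\mathcal N(\boldsymbol\mu,\sigma^2H_1)$, where $\boldsymbol\mu=\m+H_1(\y-\m)$. Our bounds involve the quantities
\[
\ell(u)=\max_i\,[H_{\max(u,1)}]_{ii}\quad(u\ge0),
\qquad
\tau^2=1+\max_iK_{ii}/\sigma^2 .
\]
Thus $\ell(u)$ is the largest ridge leverage score \citep{alaoui}. For $u\ge1$, the number $u\sigma^2\ell(u)$ is the largest posterior variance at a covariate when the noise variance is $u\sigma^2$. Diagonalising $K$ shows that $\ell$ is continuous and non-increasing, that $u\ell(u)$ is non-decreasing, and that $\ell(u)\le\tau^2/u$.

\paragraph{Robust and Conjugate Gaussian Processes}
Let $w(x,y)$ be a weighting function, differentiable in $y$, and write $w_i=w(x_i,y_i)$. The RCGP posterior $\Pi^w_\y$ of \citet{altamirano} is the Gaussian with mean $\m+K(K+\sigma^2J_w)^{-1}(\y-\m_w)$ and covariance $K(K+\sigma^2J_w)^{-1}\sigma^2J_w$. Here $J_w=\operatorname{diag}(\sigma^2/(2w_i^2))$, and the shrinkage term is $[\m_w]_i=m(x_i)+\sigma^2\partial_y\log w_i^2$.

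\paragraph{Posterior Influence}
A \emph{method} $Q$ assigns a distribution $Q_\y$ over $\f$ to each $\y\in\R^n$. Write $\y^c\sim_q\y$ if the two vectors differ in at most $q$ entries, where $1\le q\le n$. We study
\[
\PIF_q(Q,\y)=\sup_{\y^c\sim_q\y}\KL(Q_\y\,\|\,Q_{\y^c}).
\]
Both the positions and the values of the outliers may depend on $\y$. The result of \citet{altamirano} says that $\PIF_1(\Pi^w,\y)<\infty$ for each $\y$ when $w$ decays suitably, as their inverse multi-quadratic (IMQ) weight does.

\section{Methodology}\label{sec:method}

We first define the posterior, then bound its influence, and then ask whether the bound can be improved.

\paragraph{The Loss Function}
Let $\clip_b(r)=\max\{-b,\min\{r,b\}\}$ and $\soft_b(r)=r-\clip_b(r)$, both acting entry-wise on vectors. The method has one tuning parameter $t>0$. Set
\begin{gather*}
J=\lceil\log_2(48n\tau^2)\rceil,\qquad U=\{1,2,4,\dots,2^J\},\\
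b_u=t\sigma\sqrt{u\ell(u)},\qquad \bar\y=\m+\clip_{t\tau\sigma}(\y-\m).
\end{gather*}
For $g\in m+V$, define
\begin{align}
F_\y(g)={}&\sigma^2\|g-m\|_\Hk^2+\|\bar\y-\g\|^2-(1-\tau^{-1})\|\soft_{2t\sigma}(\bar\y-\g)\|^2\nonumber\\
&+9n\tau\sum_{u\in U}\big\|\soft_{b_u}\big((I_n-H_u)(\g-\m)\big)\big\|^2.\label{eq:F}
\end{align}
The first line is a kernel ridge objective whose loss mixes a Huber loss with a squared loss. The second line is the multiscale penalty. The vector $(I_n-H_u)(\g-\m)$ is the detail in $g$ that a GP with $u$ times the noise variance would smooth away. This detail is penalised only where it is implausibly large under the prior.

\paragraph{Multiscale RCGPs}
Let $\hat g=m+\sum_i\alpha_ik(\cdot,x_i)$ minimise $F_\y$, and define the corrected responses $\z=\m+(K+\sigma^2I_n)\alpha$. The MS-RCGP posterior is the conjugate update
\[
\Pi^{\mathrm{MS}}_\y(d\f)=\Pi_\z(d\f)\propto\exp\{-\|\z-\f\|^2/(2\sigma^2)\}\,\mathcal N(d\f;\m,K).
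\]
This is the RCGP formula with $J_w=I_n$ and shrinkage term $\m+\y-\z$, which now depends on all the responses. We call $\y$ \emph{typical}, and write $\y\in\T$, if
\[
\|\y-\m\|_\infty\le t\tau\sigma,\qquad
\|\y-\boldsymbol\mu\|_\infty\le t\sigma,\qquad
\|(I_n-H_u)(\boldsymbol\mu-\m)\|_\infty\le b_u\quad(u\in U).
\]

\begin{proposition}\label{prop:conj}
The following hold for every kernel and design.
\begin{enumerate}
\item[(a)] The minimiser $\hat g$ is unique. The MS-RCGP predictive at $x_\star$ is Gaussian with mean $\hat g(x_\star)$ and variance $k(x_\star,x_\star)-\kv_\star^\top(K+\sigma^2I_n)^{-1}\kv_\star$, where $[\kv_\star]_i=k(x_\star,x_i)$.
\item[(b)] If $\y\in\T$, then $\Pi^{\mathrm{MS}}_\y=\Pi_\y$. Let $t_\delta^2=2\log(n(J+3)/\delta)$ for $\delta\in(0,1)$. Under the model, $\Prob(\y\in\T)\ge1-\delta$ if $t\ge t_\delta$. The same holds for a fixed $f\in m+\Hk$ if $t\ge t_\delta+\|f-m\|_\Hk$.
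\item[(c)] For every $\y$, the posterior can be computed to KL error $\epsilon\in(0,1)$ with one eigendecomposition of $K$ and $O\big(\tau n^{5/2}J^{3/2}\log(2n\tau(1+t)/\epsilon)\big)$ further operations.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:conj}. For bounded $\tau$, the extra work is of lower order than the $O(n^3)$ cost of a standard GP. Our default is $t=t_\delta$, so $t^2$ is a single logarithmic factor. The method does not use $q$.

\paragraph{Robustness}
We can now state the main result. Define
\[
\Lambda_q=\inf\big\{u+q^2\ell(u)\;:\;u\ge0,\ 48\,q\,\ell(u)\le1\big\}.
\]

\begin{theorem}\label{thm:main}
For every prior mean, kernel and design, all $\sigma,t>0$, and all $1\le q\le n$,
\begin{align}
\sup_{\y\in\R^n}\PIF_q(\MS,\y)&\le40\,t^2\inf_{u\ge0}\big\{u+\tau^2q^2\ell(u)\big\}\le80\,t^2\tau^2q,\label{eq:global}\\
\sup_{\y\in\T}\PIF_q(\MS,\y)&\le153\,t^2\Lambda_q.\label{eq:local}
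\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. All MS-RCGP posteriors share one covariance, so the bounds hold for both directions of the KL. By data processing, the predictive mean at any $x_\star$ moves by at most $\sqrt{2\PIF_q}$ predictive standard deviations.

Inequality \eqref{eq:global} strengthens the RCGP guarantee in three ways. It covers any number of outliers, it is uniform over datasets, and it does not involve the conditioning of $K$. Linear growth in $q$ is only its worst case, and the rate improves whenever $u\ell(u)$ is small at $u\approx q$.

Inequality \eqref{eq:local} bounds the divergence between the contaminated posterior and the exact Bayes posterior for the clean data. It has no factor $\tau$, so a diffuse prior need not cost robustness. For example, a constant kernel of any magnitude has $\ell\le1/n$, and hence $\Lambda_q\le q^2/n$ for $q\le n/48$.

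\paragraph{Optimality}
A method that ignores the data has zero influence, so a lower bound must require some fidelity to $\Pi_\y$. We say that $L$ is \emph{$c$-unavoidable for $q$ outliers} if no method $Q$ has either of the following properties on an event of model probability at least $1-c$:
\begin{enumerate}
\item[(i)] $Q_\y=\Pi_\y$ and $\PIF_q(Q,\y)<cL$;
\item[(ii)] $\sup_{\y^c\sim_q\y}\KL(Q_{\y^c}\,\|\,\Pi_\y)<cL$.
\end{enumerate}
Here $Q$ may be non-Gaussian, may know $q$, and may use unlimited computation. On $\T$, the MS-RCGP has both properties once $cL>153t^2\Lambda_q$.

\begin{proposition}\label{prop:sharp}
There is a universal $c>0$ with the following property. Given any $K\ne0$ and any $q$, there are a kernel and a design, possibly of another size, whose leverage function is at most $\ell$ everywhere and for which the number $\Lambda_q$ is $c$-unavoidable for $48q$ outliers.
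\end{proposition}

The proof is in Appendix~\ref{app:lower}. Up to constants and the factor $t^2$, no bound in terms of $\ell$ and $q$ can therefore improve on \eqref{eq:local}.

\section{Mat\'ern Kernels}\label{sec:matern}

For Mat\'ern priors, the bound is sharp for the given kernel and design. In this section we assume the following.
\begin{itemize}
\item The kernel is stationary on $\R^d$, and its spectral density lies between two positive multiples of $(1+\|\omega\|^2)^{-\nu-d/2}$, where $\nu>0$.
\item For some $C_0\ge1$, the covariates lie in $[0,1]^d$ and are at least $n^{-1/d}/C_0$ apart, and every point of $[0,1]^d$ is within $C_0n^{-1/d}$ of a covariate.
\item The noise level satisfies $0<\sigma\le1$.
\end{itemize}

\paragraph{The Optimal Influence}
Let $a=2\nu/(2\nu+d)$ and $N=n^a\sigma^{2-2a}$. When $N\ge1$, it is roughly the number of observations that the GP averages at each location. Define
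\[
R_q=\begin{cases}
q^2/N,& q\le N^{1/2},\\
(q^2/N)^{1/(2-a)},& N^{1/2}<q\le N^{1/a},\\
(q/N)^{1/(1-a)},& q>N^{1/a}.
\end{cases}
\]

\begin{theorem}\label{thm:matern}
There are $c,C>0$, depending only on $k$, $d$ and $C_0$, such that for all $n$, $\sigma$ and $1\le q\le n$,
\[
\sup_{\y\in\T}\PIF_q(\MS,\y)\le Ct^2R_q,
\qquad
\sup_{\y\in\R^n}\PIF_q(\MS,\y)\le Ct^2\tau^2R_q,
\]
and $R_q$ is $c$-unavoidable for $q$ outliers.
\end{theorem}

The proof is in Appendix~\ref{app:matern}, and it explains the three regimes. In the first, the outliers bias a single local average. In the second, they spread over a wider region and imitate a bump that the prior finds plausible. In the third, they overwrite a whole region. Since $N^{1/a}=n\sigma^{d/\nu}$, the third regime occurs only for $\sigma<1$, and it takes over as we approach interpolation. For $\sigma=1$,
\[
R_q=\min\big\{q^2n^{-2\nu/(2\nu+d)},\ q\,(q/n)^{\nu/(\nu+d)}\big\}.
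\]

\paragraph{Choice of Weighting Function}
One might hope to reach this rate with the original RCGP and a better $w$. The next result rules this out.

\begin{proposition}\label{prop:rcgp}
Let $\sigma=1$.
\begin{enumerate}
\item[(a)] Let $w(x,y)=w_0(y-m(x))$, where $w_0$ is even, positive, bounded and differentiable. There is $c=c(k,d,C_0,w_0)>0$ such that $\PIF_q(\Pi^w,\y)\ge c\min\{q^2/N,q\}$ for all $n$, $q$ and $\y$.
\item[(b)] For each $w_{\max}>0$ there are $c,n_0>0$, depending only on $k,d,C_0,w_{\max}$, with the following property. Let $n\ge n_0$, and let $w$ be any weighting function with $|w|\le w_{\max}$, possibly tuned to $n$, $q$ and the design. With model probability at least $1/2$,
\[
\sup_{\y^c\sim_q\y}\KL(\Pi_\y\,\|\,\Pi^w_{\y^c})\ge c\,\min\{q,N,\sqrt n\}^2/N .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:rcgp}. Part (a) covers the IMQ and plateau weights with fixed hyperparameters. As an example, take the exponential kernel in one dimension and $q\asymp\sqrt n$. Both lower bounds are then of order $n^{1/2}$. The MS-RCGP achieves order $n^{1/3}\log n$, and order $n^{1/3}$ is unavoidable.

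\section{Conclusion}

A conjugate GP posterior can be exact on typical clean data and still have nearly the least possible sensitivity to any number of outliers. To achieve this, the responses must be assessed jointly: weighting each one separately loses a power of $n$.

\paragraph{Limitations and future work}
The posterior is in closed form given $\z$, but on atypical data $\z$ comes from a convex programme whose cost grows with $\tau$. The upper and lower bounds differ by the factor $t^2$. Outside the Mat\'ern setting we prove optimality only among bounds that depend on $\ell$, and a few isolated covariates can make $\ell$ pessimistic. Proposition~\ref{prop:rcgp} does not cover weights that depend on other responses, such as those of \citet{laplante}, although Theorem~\ref{thm:matern} does. We treat the hyperparameters and covariates as fixed, and we have not evaluated the method empirically.

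\newpage
\appendix
\section*{Supplementary Materials}

Appendices~\ref{app:conj} and~\ref{app:main} prove the general upper bounds. Appendix~\ref{app:lower} develops the lower bound, and Appendices~\ref{app:matern} and~\ref{app:rcgp} treat Mat\'ern kernels.

\section*{Notation}

We replace $\y$ by $(\y-\m)/\sigma$ and $k$ by $k/\sigma^2$. This leaves $H_u$, $\ell$, $\tau$ and all KL divergences unchanged. Unless stated otherwise, we therefore work with zero prior mean and unit noise, and $\|\cdot\|_\Hk$ refers to the rescaled kernel.

We write $g_i=g(x_i)$. Inside a matrix product or a Euclidean norm $\|\cdot\|$, a function stands for its vector of values at the covariates. On $\Hk$, define
\[
\langle g,\phi\rangle_*=\langle g,\phi\rangle_\Hk+\textstyle\sum_ig_i\phi_i .
\]
The mean function of $\Pi_\y$ is $\mu_\y=\sum_i\alpha_ik(\cdot,x_i)$ with $\alpha=(K+I_n)^{-1}\y$. By the reproducing property,
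\begin{equation}\label{eq:normal}
\langle\mu_\y,\phi\rangle_*=\textstyle\sum_iy_i\phi_i\qquad\text{for all }\phi\in\Hk.
\end{equation}
In particular $\|\mu_\y\|_*^2=\y^\top H_1\y$. Since $\Pi_\y=\mathcal N(H_1\y,H_1)$, we get
\begin{equation}\label{eq:kl}
\KL(\Pi_\y\,\|\,\Pi_{\y'})=\tfrac12(\y-\y')^\top H_1(\y-\y')=\tfrac12\|\mu_\y-\mu_{\y'}\|_*^2.
\end{equation}
Every $g\in V$ equals $\mu_\z$ for some $\z$. Cauchy--Schwarz for the form $H_1$ then gives
\begin{equation}\label{eq:point}
|g_i|=|[H_1\z]_i|\le\sqrt{\ell(0)}\,\|g\|_*\qquad\text{for all }g\in V.
\end{equation}

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:conj}}\label{app:conj}

For $y,s\in\R$ and $\bar y=\clip_{t\tau}(y)$, let
\[
\psi(y,s)=\tau^{-1}(\bar y-s)+(1-\tau^{-1})\clip_{2t}(\bar y-s).
\]
The slope of $\psi(y,\cdot)$ lies in $[-1,-\tau^{-1}]$, and equals $-1$ where $|\bar y-s|<2t$. The derivative of $F_\y/2$ at $g$ in the direction $\phi\in V$ is
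\begin{equation}\label{eq:grad}
\langle g,\phi\rangle_\Hk-\sum_i\psi(y_i,g_i)\phi_i+9n\tau\sum_{u\in U}\soft_{b_u}\big((I_n-H_u)g\big)^\top(I_n-H_u)\phi .
\end{equation}
The map $\soft_b$ has slope in $[0,1]$, and $\|I_n-H_u\|\le1$. Hence, on $(V,\|\cdot\|_*)$, the function $F_\y/2$ is $\tau^{-1}$-strongly convex and its gradient is Lipschitz with constant $1+9n\tau(J+1)$.

\paragraph{Part (a)}
Strong convexity gives a unique minimiser $\hat g$. By construction $\mu_\z=\hat g$, and the predictive is that of a standard GP with responses $\z$.

\paragraph{Part (b)}
Let $\y\in\T$ and $g=\mu_\y$. Then $\psi(y_i,g_i)=y_i-g_i$, and the last sum in \eqref{eq:grad} is zero. So \eqref{eq:grad} vanishes by \eqref{eq:normal}, and $\hat g=\mu_\y$.

Under the model, $\y\sim\mathcal N(0,K+I_n)$, so $\Var y_i\le\tau^2$. The vector $\y-H_1\y$ has covariance $(K+I_n)^{-1}\preceq I_n$. On an eigenvector of $K$ with eigenvalue $\lambda$, the covariance of $(I_n-H_u)H_1\y$ has eigenvalue
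\[
\frac{u^2}{(\lambda+u)^2}\cdot\frac{\lambda^2}{\lambda+1}\le\frac{u\lambda}{\lambda+u}.
\]
This covariance is therefore at most $uH_u$, whose diagonal entries are at most $u\ell(u)$. So $\T$ is defined by $n(J+3)$ conditions of the form $|v^\top\y|\le ts$, with $v^\top(K+I_n)v\le s^2$. Each fails with probability at most $e^{-t^2/2}$, and a union bound gives the claim. For fixed $f\in\Hk$, we have $|v^\top\f|\le\|f\|_\Hk(v^\top Kv)^{1/2}\le s\|f\|_\Hk$. We then apply the same tail bound to $v^\top\varepsilon$, whose variance is at most $s^2$.

\paragraph{Part (c)}
For a smooth, strongly convex function with condition number $\kappa$, taking $j$ accelerated gradient steps multiplies the squared distance to the minimiser by at most $(1+\kappa)(1-\kappa^{-1/2})^j$ \citep[Section 2.2]{nesterov}. Here $\kappa=O(n\tau^2J)$. We start at $g=0$. Since $|\psi(y,0)|\le3t$, the gradient there has norm at most $3t\sqrt n$, and so $\|\hat g\|_*\le3t\tau\sqrt n$.

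The eigenvectors of $K$ with non-zero eigenvalues, used as coefficient vectors $\alpha$ and rescaled, give an orthonormal basis of $(V,\|\cdot\|_*)$. In this basis one gradient costs $O(n^2J)$ operations, as does computing all the $b_u$. The claim now follows from \eqref{eq:kl}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\y^c$ differ from $\y$ on a set $S$ with $|S|\le q$, and let $\hat g^c$ and $\hat g$ be the two minimisers. Put $D=\hat g^c-\hat g$ and $X=\|D\|_*$. By \eqref{eq:kl}, the divergence to be bounded is $X^2/2$.

\paragraph{A Basic Inequality}
For $u\in U$, let
\[
E^u=\soft_{b_u}\big((I_n-H_u)\hat g^c\big)-\soft_{b_u}\big((I_n-H_u)\hat g\big).
\]
Since $\soft_b$ has slope in $[0,1]$ and differs from the identity by at most $b$,
\begin{equation}\label{eq:E}
(E^u)^\top(I_n-H_u)D\ge\|E^u\|^2,
\qquad
\|(I_n-H_u)D-E^u\|_\infty\le2b_u .
\end{equation}
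Now fix $u\in U\cup\{0\}$. Set $E=E^u$ if $u\in U$, and $E=0$ if $u=0$. We claim that
\begin{equation}\label{eq:sup}
|D_i|\le B+|E_i|\quad\text{for all }i,
\qquad\text{where }B=\sqrt{\ell(u)}\,\big(X+2t\sqrt u\big).
\end{equation}
For $u=0$ this is \eqref{eq:point}. For $u\in U$, write $D=H_uD+\{(I_n-H_u)D-E\}+E$. As $H_u^2\preceq H_u$, we have $|[H_uD]_i|\le[H_u^2]_{ii}^{1/2}\|D\|\le\sqrt{\ell(u)}X$. The middle term is bounded by \eqref{eq:E}, which proves \eqref{eq:sup}.

Expression \eqref{eq:grad} vanishes at each minimiser. Take $\phi=D$ and subtract the two equations. With $\Gamma=\sum_i\{\psi(y_i,\hat g_i)-\psi(y_i,\hat g_i^c)\}D_i$, this gives
\[
\|D\|_\Hk^2+\Gamma+9n\tau\sum_{v\in U}(E^v)^\top(I_n-H_v)D=\sum_{i\in S}\{\psi(y_i^c,\hat g_i^c)-\psi(y_i,\hat g_i^c)\}D_i .
\]
For all $y,y',s$ we have $|\psi(y,s)-\psi(y',s)|\le\tau^{-1}\cdot2t\tau+4t=6t$. Using \eqref{eq:E}, \eqref{eq:sup} and Cauchy--Schwarz, we obtain
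\begin{equation}\label{eq:basic}
\|D\|_\Hk^2+\Gamma+9n\tau\|E\|^2\le6tqB+6t\sqrt q\,\|E\|.
\end{equation}

\paragraph{PIF for Arbitrary Data}
The slope bound on $\psi$ gives $\Gamma\ge\|D\|^2/\tau$. We also have
\[
6t\sqrt q\,\|E\|\le9n\tau\|E\|^2+t^2u/\tau .
\]
This is trivial for $u=0$, and for $u\ge1\ge q/n$ it follows from the AM--GM inequality. With $P=\tau q\sqrt{\ell(u)}$, inequality \eqref{eq:basic} therefore yields
\[
X^2\le6t\tau qB+t^2u=6tPX+12t^2P\sqrt u+t^2u .
\]
Hence $X\le3tP+t(9P^2+12P\sqrt u+u)^{1/2}\le6tP+2t\sqrt u$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Xglobal}
X^2\le40t^2\{u+\tau^2q^2\ell(u)\}.
\end{equation}

\paragraph{PIF for Typical Data}
Let $\y\in\T$, and suppose that $48q\ell(u)\le1$. By Proposition~\ref{prop:conj}(b), $|\bar y_i-\hat g_i|\le t$. So $\psi(y_i,\cdot)$ has slope $-1$ within distance $t$ of $\hat g_i$, and $\Gamma\ge\sum_i\min\{D_i^2,t|D_i|\}$. This time we use $6t\sqrt q\|E\|\le\frac92n\tau\|E\|^2+2t^2\min\{u,1\}$ in \eqref{eq:basic}, and obtain
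\begin{equation}\label{eq:huber}
\|D\|_\Hk^2+\sum_i\min\{D_i^2,t|D_i|\}+4\|E\|^2\le6tqB+2t^2\min\{u,1\}.
\end{equation}
If $|D_i|\le2B$, then $D_i^2\le\max\{1,2B/t\}\min\{D_i^2,t|D_i|\}$. If $|D_i|>2B$, then \eqref{eq:sup} gives $D_i^2\le4E_i^2$. So $X^2$ is at most $\max\{1,2B/t\}$ times the left side of \eqref{eq:huber}. This gives $X^2\le6tqB+2t^2u$ when $2B\le t$, and $X^2\le12qB^2+4tB$ otherwise. In both cases,
\[
X^2\le12qB^2+6tqB+2t^2u .
\]
Our assumption on $u$ gives $12qB^2\le24q\ell(u)(X^2+4t^2u)\le X^2/2+2t^2u$. With $P=q\sqrt{\ell(u)}$, it follows that
\[
X^2\le12tPX+24t^2P\sqrt u+8t^2u .
\]
Hence $X\le6tP+t(36P^2+24P\sqrt u+8u)^{1/2}\le12tP+3t\sqrt u$, and
\begin{equation}\label{eq:Xlocal}
X^2\le153t^2\{u+q^2\ell(u)\}.
\end{equation}

\paragraph{Passing to All Scales}
Any $u\ge0$ can be replaced by a point of $U\cup\{0\}$ in a way that preserves the condition $48q\ell(u)\le1$ and at most doubles the right sides of \eqref{eq:Xglobal} and \eqref{eq:Xlocal}. If $u\le1$, use $0$. If $1<u\le2^J$, round up to a power of two. If $u>2^J$, use $2^J$: the bound $\ell(2^J)\le\tau^22^{-J}$ gives $48q\ell(2^J)\le1$ and $\tau^2q^2\ell(2^J)\le2^J$.

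Since the divergence is $X^2/2$, this proves \eqref{eq:local} and the first inequality in \eqref{eq:global}. For the second, take $u=\tau^2q$ and use $\ell(u)\le\tau^2/u$.\qed

\subsection{A General Lower Bound and Proof of Proposition~\ref{prop:sharp}}\label{app:lower}

\begin{lemma}\label{lem:lower}
Let $A,M,u\ge1$. Suppose $\phi\in\Hk$ has values $\phi_i\in[0,1]$, at most $M$ of them non-zero, and satisfies $\|\phi\|^2\ge M/A$ and $\|\phi\|_\Hk^2\le AM/u$. Let $L=u$ if $M\le q$, and $L=\min\{q^2/M,u\}$ otherwise. Then $L$ is $c$-unavoidable for $q$ outliers, where $c>0$ depends only on $A$.
\end{lemma}

\begin{proof}
We show that every sufficiently likely event contains two datasets that differ in at most $q$ entries and have distant posteriors.

\emph{A scalar coupling.} Let $\gamma$ be the standard normal density, $\varepsilon\sim\mathcal N(0,1)$ and $b\ge0$. We use the standard reflection coupling: set $\varepsilon'=\varepsilon$ with probability $\min\{1,\gamma(\varepsilon-b)/\gamma(\varepsilon)\}$, and $\varepsilon'=b-\varepsilon$ otherwise. The density of $\varepsilon'$ is
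\[
\min\{\gamma(s),\gamma(s-b)\}+\big(\gamma(s-b)-\gamma(s)\big)_+=\gamma(s-b).
\]
Reflection occurs only if $\varepsilon<b/2$. So $\Delta=\varepsilon'-\varepsilon$ is non-negative, with $\E\Delta=b$ and $\Prob(\Delta\ne0)=\Prob(|\varepsilon|<b/2)\le b$. Moreover,
\[
\E\Delta^2=4\int_0^\infty s^2\{\gamma(s-\tfrac b2)-\gamma(s+\tfrac b2)\}\,ds=4\,\E\big[(\varepsilon+\tfrac b2)|\varepsilon+\tfrac b2|\big]=8\int_0^{b/2}\E|\varepsilon+s|\,ds\le4b+b^2,
\]
so $\Var\Delta\le4b$.

\emph{Two coupled datasets.} Put $\theta=1/(40A)$ and $\beta=\theta\sqrt{L/M}$. Apply the coupling independently at each $i$, with $b=\beta\phi_i$. Draw $f$ independently from the prior, and let $\y=\f+\varepsilon$ and $\y'=\f+\varepsilon'$. Then $\y$ follows the model, and $\y'\sim\mathcal N(\beta\phi,K+I_n)$.

Let $Z$ count the entries where $\y$ and $\y'$ differ. If $M\le q$, then $Z\le q$ surely. Otherwise $\E Z\le\beta M\le\theta q$, and independence gives
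\[
\Prob(Z>q)\le\E[Z(Z-1)]/q^2\le(\E Z)^2/q^2\le\theta^2 .
\]
Next let $W=\sum_i\phi_i\Delta_i\ge0$. Since $LM\ge1$, we have $\E W=\beta\|\phi\|^2\ge\theta\sqrt{LM}/A\ge\theta/A$. Also $\Var W\le4\beta\sum_i\phi_i^3\le4\E W$. By the Paley--Zygmund inequality,
\[
\Prob\big(W\ge\tfrac12\E W\big)\ge\frac{\E W}{4(\E W+4)}\ge\frac{\theta}{20A}=2\theta^2 .
\]
By \eqref{eq:normal}, $W=\langle\mu_{\y'}-\mu_\y,\phi\rangle_*$, and by assumption $\|\phi\|_*^2\le2AM$. So with probability at least $\theta^2$,
\begin{equation}\label{eq:pair}
\y'\sim_q\y\qquad\text{and}\qquad\KL(\Pi_\y\,\|\,\Pi_{\y'})\ge\frac{W^2}{4AM}\ge\frac{\theta^2L}{16A^3}.
\end{equation}

\emph{Both datasets are likely.} Under the model, the likelihood ratio of the law of $\y'$ has second moment
\[
\exp\{\beta^2\phi^\top(K+I_n)^{-1}\phi\}\le\exp\{\beta^2\|\phi\|_\Hk^2\}\le\exp\{\theta^2AL/u\}\le e .
\]
The first inequality holds because $(v^\top\phi)^2\le\|\phi\|_\Hk^2\,v^\top(K+I_n)v$ for all $v$. If $G$ has model probability at least $1-c$, Cauchy--Schwarz therefore gives $\Prob(\y'\notin G)\le\sqrt{ec}$. Choose $c>0$ with $c+\sqrt{ec}<\theta^2$ and $4c\le\theta^2/(16A^3)$. By \eqref{eq:pair}, every such $G$ contains a pair $\y'\sim_q\y$ with $\KL(\Pi_\y\|\Pi_{\y'})\ge4cL$.

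This rules out property (i) on $G$. It also rules out (ii), because Jensen's inequality and a Gaussian integral give
\[
\KL(Q_\y\|\Pi_\y)+\KL(Q_\y\|\Pi_{\y'})\ge-2\log\int\sqrt{d\Pi_\y\,d\Pi_{\y'}}=\tfrac12\KL(\Pi_\y\|\Pi_{\y'})\ge2cL.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The function $\ell$ is positive and continuous, and tends to zero. So there is a least $u_q>0$ with $q^2\ell(u_q)\le u_q$ and $48q\ell(u_q)\le1$, and one of these two holds with equality. Clearly $\Lambda_q\le2u_q$.

Let $u=\max\{u_q,1\}$, so that $\ell(u)=\ell(u_q)$, and let $M=\lceil1/\ell(u)\rceil\ge48q$. Consider the constant kernel $u/M$ on $M$ covariates. At $v\ge1$, its leverage function is
\[
\frac{u}{M(u+v)}\le\ell(u)\min\{1,u/v\}\le\ell(v),
\]
by the monotonicity of $\ell(v)$ and of $v\ell(v)$. The function $\phi\equiv1$ has $\|\phi\|_\Hk^2=M/u$, so Lemma~\ref{lem:lower} applies with $A=1$ and $48q$ outliers. If $48q\ell(u_q)=1$, then $M=48q$ and $L=u\ge u_q$. Otherwise $q^2/M\ge q^2\ell(u_q)/2=u_q/2$, so $L\ge u_q/2$. In both cases $L\ge\Lambda_q/4$.
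\end{proof}

\subsection{Proof of Theorem~\ref{thm:matern}}\label{app:matern}

Here $\lesssim$ hides constants that depend only on $k$, $d$ and $C_0$. By the design assumptions and a volume comparison, a cube of side $h$ in $[0,1]^d$ contains $\asymp nh^d$ covariates once $nh^d$ exceeds a constant. We first prove two estimates of a standard kind.

\begin{lemma}\label{lem:lev}
For $u\ge1$, we have $\ell(u)\le C_1/(Nu^{1-a})$ with $C_1\lesssim1$.
\end{lemma}

\begin{proof}
We use the original, unscaled kernel. Let $\lambda=u\sigma^2$ and $h=(\lambda/n)^{1/(2\nu+d)}$. Let $s^2=\lambda[H_u]_{ii}$, the posterior variance at $x_i$ under noise variance $\lambda$. Since $h^{2\nu}/\lambda=1/(Nu^{1-a})$, it suffices to show that $s^2\lesssim h^{2\nu}$. If $h\ge1$, this follows from $s^2\le k(x_i,x_i)$. If $nh^d$ is at most a large constant, it follows from $s^2\le\lambda=nh^d\,h^{2\nu}$.

Otherwise, take a cube $\mathcal C\subseteq[0,1]^d$ of side $h$ containing $x_i$. Let $\pi$ be a polynomial of degree at most $p=\lfloor\nu\rfloor$. By scaling and equivalence of norms, $\sup_{\mathcal C}\|\nabla\pi\|\lesssim h^{-1}\sup_{\mathcal C}|\pi|$. So $|\pi|\ge\frac12\sup_{\mathcal C}|\pi|$ on a subcube of side $\gtrsim h$, and
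\[
\pi(x_i)^2\lesssim\frac1{nh^d}\sum_{x_j\in\mathcal C}\pi(x_j)^2 .
\]
By the Riesz representation theorem, there are coefficients $c_j$, supported on $\mathcal C$, with $\pi(x_i)=\sum_jc_j\pi(x_j)$ for all such $\pi$ and $\sum_jc_j^2\lesssim1/(nh^d)$. Cauchy--Schwarz gives $\sum_j|c_j|\lesssim1$. A Taylor expansion about $x_i$ then shows that
\[
\Big|e^{\mathrm i\omega^\top x_i}-\sum_jc_je^{\mathrm i\omega^\top x_j}\Big|\lesssim\min\{1,(h\|\omega\|)^{p+1}\}.
\]
The posterior variance is at most the mean squared error of the predictor $\sum_jc_jy_j$. Since $p+1>\nu$,
\[
s^2\lesssim\int_{\R^d}\min\{1,(h\|\omega\|)^{2p+2}\}\,\|\omega\|^{-2\nu-d}\,d\omega+\frac{\lambda}{nh^d}\lesssim h^{2\nu}.\qedhere
\]
\end{proof}

Fix a smooth $\phi_0:\R^d\to[0,1]$ that is supported in the unit ball and equals one on the ball of radius $1/2$. For $1\le M\le n$, let $\rho=(M/n)^{1/d}/(3C_0)$. An \emph{$M$-bump} is a function $\phi_0((\cdot-x_i)/\rho)$ centred at a covariate. Its \emph{core} is the set of covariates at which it equals one.

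\begin{lemma}\label{lem:bump}
An $M$-bump is non-zero at no more than $M$ covariates, and its core has at least $c_1M$ points, with $c_1\gtrsim1$. For $M$-bumps $\phi^j$ with disjoint supports and real numbers $s_j$,
\[
\Big\|\sum_js_j\phi^j\Big\|_\Hk^2\lesssim M(N/M)^{1/(1-a)}\sum_js_j^2 .
\]
\end{lemma}

\begin{proof}
Let $r=n^{-1/d}/C_0$. The ball of radius $\rho$ about $x_i$ contains one covariate if $\rho<r$, and at most $(1+2\rho/r)^d\le(3\rho/r)^d=M$ otherwise. The core contains $x_i$, which suffices for bounded $M$. It also contains all covariates in some cube of side $\gtrsim\rho$ inside $[0,1]^d$, which suffices for large $M$.

Let $g=\sum_js_j\phi^j$ have Fourier transform $\mathcal Fg$, and let $p=\lceil\nu+d/2\rceil$. The kernel has been divided by $\sigma^2$, and $\rho\le1$, so
\[
\|g\|_\Hk^2\lesssim\sigma^2\int|\mathcal Fg|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega\le\sigma^2\rho^{-2\nu-d}\int|\mathcal Fg|^2(1+\rho^2\|\omega\|^2)^p\,d\omega .
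\]
By Plancherel's theorem and disjointness of the supports, the last integral is $\lesssim\sum_{|\eta|\le p}\rho^{2|\eta|}\|\partial^\eta g\|_{L^2}^2\lesssim\rho^d\sum_js_j^2$. Finally, $\sigma^2(M/n)^{-2\nu/d}=M(N/M)^{1/(1-a)}$.
\end{proof}

\paragraph{Upper Bounds}
The infimum in \eqref{eq:global} is at most $\tau^2\Lambda_q$, so it suffices to show that $\Lambda_q\lesssim R_q$.

Suppose first that $q>N^{1/2}$. The inequality $(q^2/N)^{1/(2-a)}\le(q/N)^{1/(1-a)}$ is equivalent to $q\ge N^{1/a}$. So $R_q$ is the larger of these two numbers, and $R_q\ge1$. Take $u=C_2R_q$ for a large constant $C_2\ge1$. Lemma~\ref{lem:lev} gives $q\ell(u)\le C_1C_2^{a-1}\le1/48$ and $q^2\ell(u)\le C_1R_q$, as required.

Now suppose that $q\le N^{1/2}$. If $48C_1q\le N$, take $u=0$. Otherwise $R_q\ge q/N>1/(48C_1)$, and $u=C_2$ works because $q/N\le1$.

\paragraph{Lower Bound}
Let $\max\{1,N\}\le M\le n$. By Lemma~\ref{lem:bump}, an $M$-bump satisfies the assumptions of Lemma~\ref{lem:lower} with $A\lesssim1$ and $u=(M/N)^{1/(1-a)}$. We choose $M$ according to the regime.
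\begin{itemize}
\item If $q\le N^{1/2}$, take $M=N\in[1,n]$. Then $u=1$ and $L\ge q^2/N=R_q$.
\item If $N^{1/2}<q\le N^{1/a}$, take $M=NR_q^{1-a}$. Here $N\ge1$ and $1\le R_q\le N^{1/a}$, so $N\le M\le N^{1/a}\le n$. Then $u=q^2/M=R_q$, and $L=R_q$.
\item If $q>N^{1/a}$, take $M=q\ge\max\{1,N\}$. Then $L=u=R_q$.\qed
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:rcgp}}\label{app:rcgp}

Constants may now also depend on $w_0$ or $w_{\max}$. Define
\[
v_i(y)=2w(x_i,y)^2,\qquad r_i(y)=yv_i(y)-v_i'(y),\qquad\chi_i(y,s)=r_i(y)-v_i(y)s .
\]
The RCGP posterior $\Pi^w_{\y^c}$ is the prior tilted by $\exp\sum_i\{r_i(y_i^c)f_i-v_i(y_i^c)f_i^2/2\}$. Its precision is the form $\langle g,\phi\rangle_w=\langle g,\phi\rangle_\Hk+\sum_iv_i(y_i^c)g_i\phi_i$. Its mean $\mu^w$ satisfies $\langle\mu^w,\phi\rangle_w=\sum_ir_i(y_i^c)\phi_i$ for all $\phi\in\Hk$. As $w$ is bounded, $\|\phi\|_w\lesssim\|\phi\|_*$. So for any Gaussian $\Pi$ with mean $g\in V$, and any non-zero $\phi\in\Hk$,
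\begin{equation}\label{eq:test}
\KL(\Pi\,\|\,\Pi^w_{\y^c})\ge\tfrac12\|g-\mu^w\|_w^2\gtrsim\frac{\Psi(\y^c,\phi)^2}{\|\phi\|_*^2},
\end{equation}
where
\[
\Psi(\y^c,\phi)=\langle g-\mu^w,\phi\rangle_w=\langle g,\phi\rangle_\Hk-\sum_i\phi_i\,\chi_i(y_i^c,g_i).
\]

\paragraph{Part (a)}
Here $v_i=v$ is even and $r_i=r$ is odd. If $r$ vanished identically, then $v(y)=v(0)e^{y^2/2}$ would be unbounded. So $r(s)\ne0$ for some $s$.

Take $\Pi=\Pi_\y^w$ and an $M$-bump $\phi$ with $M=\max\{q,N\}$. By Lemma~\ref{lem:bump}, $\|\phi\|_*^2\lesssim M$, and the core has a subset $S$ with $q\lesssim|S|\le q$. Let $\y^\pm$ equal $\pm s$ on $S$ and agree with $\y$ elsewhere. Then $|\Psi(\y^+,\phi)-\Psi(\y^-,\phi)|=2|S||r(s)|$. By \eqref{eq:test}, one of the two contaminations has divergence $\gtrsim q^2/M=\min\{q^2/N,q\}$.

\paragraph{Part (b)}
We show that either many responses can move the RCGP, in which case the outliers exploit them, or few can, in which case the RCGP fails to follow clean data.

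Take $\Pi=\Pi_\y$, so that $g=\mu:=\mu_\y$. Let $M=\xi N$, for a small constant $\xi\in(0,1)$ chosen below. A maximal family of $M$-bumps $\phi^j$ with disjoint supports has $\gtrsim n/M$ members, because a ball of radius $2\rho$ contains $\lesssim M$ covariates. Apply \eqref{eq:test} and Lemma~\ref{lem:bump} with $\phi=\sum_j\Psi(\y^c,\phi^j)\phi^j$. This gives
\begin{equation}\label{eq:many}
\KL(\Pi_\y\,\|\,\Pi^w_{\y^c})\ge\frac{c_\xi}{N}\sum_j\Psi(\y^c,\phi^j)^2,
\end{equation}
where $c_\xi>0$ also depends on $\xi$. Call an index $i$ \emph{responsive} if $\chi_i(y^+,f_i)-\chi_i(y^-,f_i)>1$ for some $y^+,y^-\in\R$. Let $\mathcal A$ be the event, determined by $f$, that some core contains at least $c_1M/2$ responsive indices.

\emph{On $\mathcal A$.} Each $\mu_i-f_i$ is a centred Gaussian with variance $[H_1]_{ii}\lesssim1/N=n^{-a}$. For large $n$, with probability at least $3/4$, we therefore have $\max_i|\mu_i-f_i|\le1/(4w_{\max}^2)$. When this holds, every responsive $i$ has values $y_i^\pm$ with $\chi_i(y_i^+,\mu_i)-\chi_i(y_i^-,\mu_i)>1/2$. Use these values on a set $S$ of $\min\{q,\lceil c_1M/2\rceil\}$ responsive indices in the core of one bump $\phi^j$. The two resulting values of $\Psi(\cdot,\phi^j)$ differ by at least $|S|/2$. By \eqref{eq:many}, one of the two contaminations has divergence at least $c_\xi|S|^2/(16N)$.

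\emph{Off $\mathcal A$.} Take $\y^c=\y$. By \eqref{eq:normal}, $\langle\mu,\phi\rangle_\Hk=\sum_i\phi_i(y_i-\mu_i)$. Hence $\Psi(\y,\phi^j)=T_j+T_j'$, where
\[
T_j=\sum_i\phi_i^j\{\varepsilon_i-\chi_i(y_i,f_i)\},
\qquad
T_j'=\sum_i\phi_i^j\{v_i(y_i)-1\}(\mu_i-f_i).
\]
We have $\E|T_j'|\lesssim M/\sqrt N=\sqrt{\xi M}$. Given $f$, the summands of $T_j$ are independent. Off $\mathcal A$, at least $c_1M/2$ of them come from non-responsive core indices. Each of these equals $\varepsilon_i$, plus a constant, plus a variable bounded by $1/2$ in absolute value. It therefore has variance at least $1/4$ and a bounded third absolute central moment.

Condition on $f$ and on the other summands, and apply the Berry--Esseen theorem to these ones. Combining this with Markov's inequality for $T'_j$ gives, for every $\kappa>0$,
\[
\Prob\big(\mathcal A^c,\ |\Psi(\y,\phi^j)|\le\kappa\sqrt M\big)
\le\Prob\big(\mathcal A^c,\ |T_j|\le2\kappa\sqrt M\big)+\Prob\big(|T_j'|>\kappa\sqrt M\big)
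\lesssim\kappa+\frac1{\sqrt M}+\frac{\sqrt\xi}{\kappa}.
\]
The hidden constant does not depend on $\kappa$ or $\xi$. Choose $\kappa$, then $\xi$, then $n_0$, so that this probability is at most $1/8$. By Markov's inequality, the probability that $\mathcal A$ fails and $|\Psi(\y,\phi^j)|\le\kappa\sqrt M$ for more than half of the $j$ is at most $1/4$. On the rest of $\mathcal A^c$, inequality \eqref{eq:many} gives a divergence $\gtrsim c_\xi\kappa^2n/N$.

The two exceptional events have total probability at most $1/2$. Outside them, some $\y^c\sim_q\y$ has divergence at least a constant times $\min\{q,N,\sqrt n\}^2/N$.\qed

\end{document}
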